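\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{\sc Theorem}
\newtheorem{coll}{\sc Corollary}
\newtheorem{lemm}{\sc Lemma}
\newtheorem{rema}{\sc Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pf}[1]{\medskip\noindent{\sc #1.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf THE PRICE OF AN UNKNOWN COVARIANCE IN SINGLE-INDEX MIXED MODELS
WITH UNSPECIFIED ERROR DISTRIBUTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\parbox{0.86\hsize}{\small\quad
We study a single-index mixed model with an unknown, infinitely differentiable
link, in which $n$ subjects are seen $m$ times and $m/n\to\gamma$. The
covariates are bounded, nondegenerate and independent of the errors. The joint
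law of the errors of a subject is arbitrary, except that its covariance lies
within a constant factor of a given working covariance. Suppose that the working
estimating equations have efficiency at least $\tau$ relative to those based on
the true covariance. We show that one scoring step of suitable length guarantees
the efficiency $\tau+(1-\gamma-\tau)_+^2/(1-\tau)$. If $\gamma>0$ and the
constant factor may be arbitrarily large, no estimator guarantees more. This
converse is proved for every such design when $\tau=0$, and for every $\tau$
when the covariates are constant or slowly varying in time. For the latter
designs, learning the covariance can raise the guarantee if and only if
$\tau<1-\gamma$. When $0<\gamma<1$, normal errors are not least favourable, while
mixtures of two normal laws are. In that range, under fourth moments, we also
give a data-driven step length and confidence regions.}
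\end{center}

\section{Introduction}

Let $n$ subjects be measured $m$ times each, with
\begin{equation}\label{model}
Y_{ij}=g(X_{ij}^T\beta_0)+e_{ij},\qquad e_{ij}=\alpha_i+\varepsilon_{ij},
\qquad i=1,\ldots,n,\ j=1,\ldots,m .
\end{equation}
The link $g$ is unknown, and $\beta_0$ is a unit vector of fixed dimension
$p\ge2$ with positive first component. The vectors $e_i=(e_{i1},\ldots,e_{im})^T$
are independent and identically distributed (i.i.d.), and independent of the
covariates $X_i=(X_{i1},\ldots,X_{im})^T$. We impose no form on the joint law of
the random effect $\alpha_i$ and the disturbances $\varepsilon_{ij}$, so that
$V=\cov(e_i)$ is unstructured. The mean of $e_i$ is also free, which allows for
visit effects.

Pang and Xue (2010) fitted this model by the generalized estimating equations
(GEE) of Liang and Zeger (1986), with $m$ fixed and $V$ compound symmetric. They
stressed that no error distribution has to be specified, and in closing they
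turned to a general $V$ and to the efficiency of their estimator. Together these
remarks raise the following question. An analyst has a working covariance $V_0$,
but knows neither $V$ nor the error law. How much of the precision of the
{\it oracle} GEE, which uses the true $V$, can be guaranteed? For fixed $m$ and a
fixed law the answer is all of it. That answer hides the cost of the $m(m+1)/2$
covariance parameters, and to expose this cost we let $m/n\to\gamma$.

For bounded $m$, the efficiency of the oracle weights goes back to Chamberlain
(1987). Semiparametric versions are in Cheng, Zhou and Huang (2014) and Cheng,
Honda and Li (2016). Chen et al.\ (2015) treated single-index GEE for sparse and
dense data, with a semiparametric covariance model. Xie and Yang (2003) and Chung
and Lumley (2006) established consistency and normality of GEE in large clusters.
Bai, Choi and Liao (2020) reached the oracle in large panels when the covariance
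is sparse enough to be estimated consistently. Wiens (2024) proved minimax
properties of ordinary least squares among estimators with fixed weights.

The closest results concern covariates that are constant in time. In the normal
growth curve model, estimating an unstructured $V$ inflates the variance by about
$(1-m/n)^{-1}$ (Khatri, 1966; Rao, 1967). That estimator is a regression
adjustment on within-subject contrasts. Particular adjustment procedures with
many regressors and non-normal data were analysed by Cattaneo, Jansson and Newey
(2018), Lei and Ding (2021) and Lu, Yang and Wang (2023). To our knowledge, the
best guarantee over all estimators has not been determined without normality.

We determine it for a smooth link, bounded nondegenerate covariates, and $V$
within an arbitrary constant factor of $V_0$. Call the oracle variance divided by
the asymptotic mean squared error of an estimator its {\it efficiency}, and put
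\begin{equation}\label{Phi}
\Phi(\gamma,\tau)=\tau+\frac{(1-\gamma-\tau)_+^2}{1-\tau}\quad(0\le\tau<1),
\qquad \Phi(\gamma,1)=1 .
\end{equation}
First, if the GEE based on $V_0$ has efficiency at least $\tau$, then one scoring
step has efficiency at least $\Phi(\gamma,\tau)$ under every error law. Only two
moments are needed. In particular, $m=o(n)$ suffices for matching the oracle.
Second, for $\gamma>0$ no estimator has a better guarantee. We prove this for all
the designs considered when $\tau=0$, where the value is $(1-\gamma)_+^2$, and
for all $\tau$ when the covariates are constant or slowly varying in time. For
the latter designs there is a sharp threshold at $\tau=1-\gamma$. Third, for
$0<\gamma<1$ normal errors admit a strictly better guarantee, which has no
threshold. For example, if $m=n/2$ and $\tau=1/2$, the efficiency can be raised
to $2/3$ under normality, whereas $\Phi(1/2,1/2)=1/2$. Lastly, for $0<\gamma<1$
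and under fourth moments, we adapt to $\tau$ and construct confidence regions.

Section 2 describes the estimator, Section 3 states the results, and Section 4
discusses their scope. All proofs are in the Appendix.

\section{Estimation method}

\subsection{Estimation with the working covariance}

Let $V_0$ be a known positive definite matrix. We first add to each response
vector an independent $N(0,V_0/\log n)$ vector, and write $Y_i$ for the result.
This costs nothing to first order. It keeps the residual covariance away from
singularity, for instance when the errors are discrete.

Like Pang and Xue, we remove the norm constraint by deleting one component:
$\beta(\theta)=((1-\|\theta\|^2)^{1/2},\theta^T)^T$ for $\|\theta\|\le1$, and
$\beta_0=\beta(\theta_0)$. Let $1,\phi_1,\ldots,\phi_K$ be a basis of the
univariate polynomials of degree at most $K$. For
$\eta=(\theta^T,c_1,\ldots,c_K)^T$ put
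$\mu_\eta(x)=\sum_{l=1}^Kc_l\phi_l(x^T\beta(\theta))$. For a function $f$ write
$f(X_i)=(f(X_{i1}),\ldots,f(X_{im}))^T$. Let $r_i(\eta)$ be $Y_i-\mu_\eta(X_i)$
minus its average over the subjects. The working estimator $\tilde\eta$ minimizes
$\sum_ir_i(\eta)^TV_0^{-1}r_i(\eta)$.

\subsection{A scoring step with the estimated covariance}

Let $\hat D_i$ be the matrix $\partial\mu_\eta(X_i)/\partial\eta^T$ at
$\tilde\eta$, minus its average over the subjects. Put $\gamma_n=m/n$,
$$
\hat S=\frac1n\sum_{i=1}^nr_i(\tilde\eta)r_i(\tilde\eta)^T,\qquad
\hat B(A)=\frac1n\sum_{i=1}^n\hat D_i^TA\hat D_i .
$$
Set $\hat\eta(0)=\tilde\eta$, and for a step length $\omega>0$ define
\begin{equation}\label{step}
\hat\eta(\omega)=\tilde\eta+\omega\,\hat B(\hat S^{-1})^{-1}
\frac1n\sum_{i=1}^n\hat D_i^T\hat S^{-1}r_i(\tilde\eta).
\end{equation}
Its first $p-1$ components form $\hat\theta(\omega)$. The usual two-step
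estimator has $\omega=1$. We use instead
$$
\omega_n(\tau)=\frac{1-\gamma_n-\tau}{\tau(1-\tau)+(1-\gamma_n-\tau)^2}
\quad\hbox{if }\tau<1-\gamma_n,\qquad\omega_n(\tau)=0\quad\hbox{otherwise}.
$$

The target is $a^T\theta$ for a fixed $a\ne0$. We pad $a$ with zeros when it
multiplies a vector of the length of $\eta$. To choose the step from the data,
let
$$
\hat\Omega_*=\hat B(\hat S^{-1})^{-1},\qquad
\hat\Omega_0=\hat B(V_0^{-1})^{-1}\hat B(V_0^{-1}\hat SV_0^{-1})
\hat B(V_0^{-1})^{-1},
$$
and put $\hat\tau=a^T\hat\Omega_*a/a^T\hat\Omega_0a$ and
$\hat\theta^*=\hat\theta(\omega_n(\hat\tau))$.

\begin{rema}\rm
When $\gamma>0$, the matrix $\hat S$ need not be close to $V$, and it absorbs
part of the error of $\tilde\eta$. A unit step therefore removes only the
fraction $1-\gamma_n$ of that error. The length $\omega_n(0)=1/(1-\gamma_n)$
removes all of it. For a fixed number of moment conditions, the dependence of the
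weights on the initial estimator is the higher-order effect studied by Windmeijer
(2005). Here it is of first order.
\end{rema}

\section{Main Results}

The laws of $X_i$ and $e_i$, and the matrix $V_0$, may depend on $n$. Let
${\cal X}\subset\mathbb R^p$ be a fixed compact convex set with nonempty
interior, and let ${\cal U}=\{x^T\beta_0:x\in{\cal X}\}$. Write ${\cal F}$ for
the polynomials on ${\cal X}$ of degree at most $K$, and
$\|f\|_\circ=\inf_c\|f-c\|_{L^2({\cal X})}$. Put
$\Gamma(f)=\cov\{V_0^{-1/2}f(X_1)\}$. The following conditions will be used.

\begin{itemize}
\item[(C1)] $m/n\to\gamma\in[0,\infty)$. The $X_i$ are i.i.d., and
$X_{ij}\in{\cal X}$.
\item[(C2)] $g$ is infinitely differentiable on $\mathbb R$ and is not constant
on ${\cal U}$. The degree is $K=\lceil n^\kappa\rceil$ with
$0<\kappa\le\kappa_0$, for a small constant $\kappa_0$ depending only on $p$.
\item[(C3)] There are $\nu=\nu_n\in[1,m]$ and a constant $C_0$ such that, for all
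continuous $f$,
$$
\|V_0^{-1/2}f(X_1)\|^2\le C_0\nu\|f\|_\infty^2\ \hbox{ a.s.},\qquad
\tr\Gamma(f)\ge\nu\|f\|_\circ^2/C_0 .
$$
\item[(C4)] There are orthogonal projections $\Pi$ on $\mathbb R^m$ of rank
$o(m)$, and numbers $\delta_n\to0$, such that
$\tr\{(I-\Pi)\Gamma(f)\}\le\delta_n\tr\Gamma(f)$ for all $f\in{\cal F}$.
\item[(C5)] $E\{x^T(e_1-Ee_1)\}^4\le C_1(x^TV_0x)^2$ for all $x$, with a constant
$C_1$.
\end{itemize}

\begin{rema}\rm
Call a law spread if it dominates a fixed positive multiple of Lebesgue measure
on ${\cal X}$, or on ${\cal X}^2$ for a pair. For $V_0=I$, (C3) holds with
$\nu=m$ if the marginal laws of the $X_{1j}$ are spread, whatever their
dependence. Now let $V_0=I+c{\bf 1}{\bf 1}^T$ with $c>0$ fixed. Then (C3) holds
with $\nu=1$ for a spread covariate that is constant in time. Since
$I-{\bf 1}{\bf 1}^T/m\preceq V_0^{-1}\preceq I$, it holds with $\nu=m$ if a fixed
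fraction of the pairs $(X_{1j},X_{1l})$ are spread.

Condition (C4) is our meaning of slow variation. It enters only the lower bound
for $\tau>0$. Let $\gamma>0$. For covariates constant in time, (C4) holds with
rank one. It also holds if $V_0\succeq I$, (C3) holds with $\nu=m$, and
$X_{1j}=X(j/m)$ for a process with $E\|X(s)-X(t)\|^2\le C|s-t|$, such as a jump
process with bounded intensity. To see this, split the visits into about
$\sqrt m$ equal blocks, and project on the image under $V_0^{-1/2}$ of the
blockwise constant vectors. The left side of (C4) is then at most
$C\sqrt m\|\nabla f\|_\infty^2$, and Lemma \ref{poly}(i) applies.
\end{rema}

By Jackson's theorem, for large $n$ there is a polynomial $g_K$ of degree at most
$K$ within $n^{-3}$ of $g$ in $C^1[-R,R]$, where $R=\max_{\cal X}\|x\|$. Let
$\eta_0$ correspond to $(\theta_0,g_K)$. Let $D_i$ be
$\partial\mu_\eta(X_i)/\partial\eta^T$ at $\eta_0$, minus its expectation. Put
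$B(A)=E(D_1^TAD_1)$, where the expectation is over $X_1$ only, and
$$
\Omega_*(V)=B(V^{-1})^{-1},\qquad
\Omega_0(V)=B(V_0^{-1})^{-1}B(V_0^{-1}VV_0^{-1})B(V_0^{-1})^{-1}.
$$
Then $v_*(V)=a^T\Omega_*(V)a$ and $v_0(V)=a^T\Omega_0(V)a$ are $n$ times the
asymptotic variances of the oracle GEE and the working GEE. We consider the class
$$
{\cal E}_n(L,\tau)=\{\hbox{laws of }e_1:\ L^{-1}V_0\preceq V\preceq LV_0,\
v_*(V)\ge\tau v_0(V)\}.
$$
To exclude superefficiency, the true index and link range over the set
${\cal B}_n$ of pairs $(\theta,g+\psi)$, where $\psi$ is a polynomial of degree
at most $K$ and $\|\theta-\theta_0\|+\sup_{\cal U}|\psi|\le n^{-1/4}$. The
truncated risk of an estimator $T$, and its maximum, are
$$
R_M(T)=E\min\Big\{\frac{n(T-a^T\theta)^2}{v_*(V)},\,M\Big\},\qquad
R_{M,L,\tau}(T)=\sup_{{\cal B}_n\times{\cal E}_n(L,\tau)}R_M(T).
$$

Our first result describes the effect of the step. Let $S$ be the sample
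covariance matrix of the perturbed errors, with divisor $n$.

\begin{theo}\label{t1}
Assume {\rm(C1)--(C3)} and $\gamma<1$, and fix $L$. Along any sequence in
${\cal B}_n\times{\cal E}_n(L,0)$, and uniformly for bounded $\omega$,
$$
a^T\{\hat\theta(\omega)-\theta\}=(1+\omega\gamma_n)\,\xi_1
+\{1-\omega(1-\gamma_n)\}\,\xi_2+o_P\big(\{v_*(V)/n\}^{1/2}\big).
$$
Given the perturbed errors, $\xi_1$ and $\xi_2$ are uncorrelated, with mean zero
and variances $v_*(S)/n$ and $\{v_0(S)-v_*(S)\}/n$.
\end{theo}

This expansion gives a guarantee under two moments, with no convergence of $S$.
We read $1/0$ as $\infty$.

\begin{theo}\label{t2}
Assume {\rm(C1)--(C3)}. For all $L,M\ge1$ and $\tau\in[0,1)$,
$$
\limsup_{n\to\infty}R_{M,L,\tau}\big(a^T\hat\theta(\omega_n(\tau))\big)
\le1/\Phi(\gamma,\tau).
$$
\end{theo}

The converse holds for all estimators, including randomized ones and those that
know the law of the covariates.

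\begin{theo}\label{t3}
Assume {\rm(C1)--(C3)}, $\gamma>0$ and $\tau\in[0,1)$. If $\tau>0$, assume also
{\rm(C4)}. Then
$$
\lim_{L,M\to\infty}\liminf_{n\to\infty}\inf_TR_{M,L,\tau}(T)
\ge1/\Phi(\gamma,\tau).
$$
This remains true if ${\cal E}_n(L,\tau)$ is restricted to mixtures of two normal
laws with a common mean.
\end{theo}

Theorems \ref{t2} and \ref{t3} together answer the question in Section 1.

\begin{coll}
Under the conditions of Theorem \ref{t3}, its inequality is an equality, so the
minimax efficiency is $\Phi(\gamma,\tau)$. For $\tau=0$ it is $(1-\gamma)_+^2$.
Under {\rm(C4)} it exceeds $\tau$ if and only if $\tau<1-\gamma$.
\end{coll}

With fourth moments, $\tau$ need not be known.

\begin{theo}\label{t4}
Assume {\rm(C1)--(C3)}, {\rm(C5)} and $0<\gamma<1$, and fix $L$ and $M$. Along
any sequence in ${\cal B}_n\times{\cal E}_n(L,0)$, with $\tau_n=v_*(V)/v_0(V)$,
$$
R_M(a^T\hat\theta^*)\le1/\Phi(\gamma,\tau_n)+o(1).
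$$
If the errors are normal, the same holds with $\Phi$ replaced by
$$
\Phi_N(\gamma,\tau)=\frac{\Phi(\gamma,(1-\gamma)\tau)}{1-\gamma}
=\tau+\frac{(1-\gamma)(1-\tau)^2}{1-(1-\gamma)\tau}.
$$
\end{theo}

On $(0,1-\gamma]$, the ratio $\Phi(\gamma,x)/x=(1-\gamma)^2/x+\gamma^2/(1-x)$
decreases strictly to one, and it stays there for larger $x$. Also
$\Phi_N(\gamma,0)=1-\gamma$. Hence $\Phi_N(\gamma,\tau)>\Phi(\gamma,\tau)$ for
$0<\gamma<1$ and $0\le\tau<1$. In this range, normal errors are therefore not
least favourable in Theorem \ref{t3}.

The last theorem provides confidence intervals and regions. Let $\hat\Sigma$ be
the block of $\hat\Omega_*$ that corresponds to $\theta$.

\begin{theo}\label{t5}
Under the conditions of Theorem \ref{t4}, without normality,
$$
\big\{n\Phi(\gamma_n,\hat\tau)/a^T\hat\Omega_*a\big\}^{1/2}\,
a^T(\hat\theta^*-\theta)\stackrel{D}{\longrightarrow}N(0,1),
$$
and $\hat\theta=\hat\theta(\omega_n(0))$ satisfies
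$$
n(1-\gamma_n)^2(\hat\theta-\theta)^T\hat\Sigma^{-1}(\hat\theta-\theta)
\stackrel{D}{\longrightarrow}\chi^2_{p-1}.
$$
\end{theo}

Thus, for all these error laws, the model-based standard errors of $\hat\theta$
need the same correction factor $n/(n-m)$.

\section{Concluding remarks}

The lower bound has a simple mechanism. In a fraction $\rho<\gamma$ of the
subjects, the part of the error that matters is almost an exact linear function
of the other coordinates, and the oracle subtracts it. But there are fewer such
subjects than coordinates, so the function cannot be learned. The remaining
subjects say nothing about it, and they carry nearly all the irreducible noise.
When $\tau=0$, the analyst loses one factor $1-\rho$ in sample size and another
in noise level.

The proofs of Theorems \ref{t1} and \ref{t2} use only that the errors are
independent of the covariates and have a common mean and covariance. The laws in
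Theorem \ref{t3} are i.i.d. So, in the setting of that theorem, independence of
the errors across subjects does not improve the guarantee.

We have not found the exact value for $\tau>0$ without (C4), nor for a fixed $L$.
In both cases Theorem \ref{t2} applies but may not be sharp. We have also made no
attempt to minimize the smoothness of the link.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}

We argue along an arbitrary sequence in ${\cal B}_n\times{\cal E}_n(L,0)$, which
gives uniformity. Put $N=n\nu$. We write $x_n\lesssim y_n$ if
$\|x_n\|=O_P(K^Cy_n)$ with $C$ depending only on $p$. This absorbs powers of
$\log n$. Only finitely many exponents $C$ occur, and we take $\kappa_0$ so small
that each $K^{C+2}$ is $O(n^{1/8})$. For matrices, $\|\cdot\|$ is the operator
norm, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius
product and norm.

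We multiply all $m$-vectors by $V_0^{-1/2}$, so that $V_0=I$. Let $F=F(f)$ be the
$n\times m$ matrix whose rows $F_i^T$ are the transformed vectors
$f(X_i)-Ef(X_i)$. By (C3), $\|F_i\|^2\le4C_0\nu\|f\|_\infty^2$. Put
$P=I_n-{\bf 1}{\bf 1}^T/n$. Let $W$, with rows $w_i^T$, be $P$ times the matrix
of perturbed errors, so that $S=W^TW/n$. The symbol $E_X$ denotes expectation
given $W$. No statement depends on the basis $\phi_l$, and we take the
orthonormal Legendre polynomials of ${\cal U}$. Write
$\dot\mu=\partial\mu_\eta/\partial\eta$ at $\eta_0$.

\begin{lemm}\label{poly}
{\rm(i)} If $f\in{\cal F}$ has integral zero, then
$\|f\|_\infty+\|\nabla f\|_\infty\lesssim\|f\|_\circ$.
{\rm(ii)} For $\|\eta-\eta_0\|\le K^{-2}$, the first two derivatives of
$\mu_\eta$ in $\eta$ are $\lesssim1$, uniformly on ${\cal X}$.
{\rm(iii)} $\|h\|\lesssim\|h^T\dot\mu\|_\circ$, uniformly in $h$.
{\rm(iv)} If $\|\mu_\eta-\mu_{\eta_0}\|_\circ\lesssim n^{-1/4}$, then
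$\eta-\eta_0\lesssim n^{-1/4}$.
\end{lemm}

\pf{Proof}
Markov's inequality on a convex body (Wilhelmsen, 1974) states that
$\|\nabla f\|_\infty\le CK^2\|f\|_\infty$ for $f\in{\cal F}$. So
$|f|\ge\|f\|_\infty/2$ on a set of volume at least $cK^{-2p}$, which proves (i).
By Chebyshev's growth bound, the maximum modulus of a polynomial of degree $K$
grows by a bounded factor when an interval is enlarged by $O(K^{-2})$. With
Markov's inequality this proves (ii).

For (iii), write $h^T\dot\mu(x)=g_K'(x^T\beta_0)\,x^Tb+\psi(x^T\beta_0)$. Here
$b\perp\beta_0$, and $\|b\|$ is at least the norm of the $\theta$-part of $h$.
The derivative in the direction $b/\|b\|$ is $g_K'(x^T\beta_0)\|b\|$. Applying
(i) at a fixed point where $g'\ne0$ gives $b\lesssim\|h^T\dot\mu\|_\circ$. By (i)
the oscillation of $\psi$ on ${\cal U}$ obeys the same bound, and hence so do its
coefficients.

For (iv), write $\mu_\eta(x)=\psi(x^T\beta)$. By (i),
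$\psi'(x^T\beta)\beta-g_K'(x^T\beta_0)\beta_0\lesssim n^{-1/4}$ uniformly. At the
same fixed point this gives $\beta-\beta_0\lesssim n^{-1/4}$, the sign being
determined by the first components. Also $\psi'$ is bounded on the range of
$x^T\beta$, and hence on its $K^{-2}$-neighbourhood. So the oscillation of
$\psi-g_K$ on ${\cal U}$ is $\lesssim n^{-1/4}$, and so are its coefficients.
\done

Consequently $B(I)\lesssim\nu$ and $B(I)^{-1}\lesssim1/\nu$. All the functions
$\mu_\eta$ and their derivatives in $\eta$ lie in ${\cal F}$, whose dimension is
$\lesssim1$. Expand in an orthonormal basis and use (i). Then a moment bound for
a linear or bilinear form in $F(f)$, proved for fixed functions bounded by one,
holds up to $\lesssim$ uniformly over $\{f\in{\cal F}:\|f\|_\circ\le1\}$. In this
way we apply such bounds to data-dependent functions.

Since $V\succeq I/L$, we have for every $\gamma$
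\begin{equation}\label{ES}
ES\preceq V+I/\log n\preceq(1+o(1))V,\qquad Ev_0(S)\le(1+o(1))v_0(V).
\end{equation}
Part (i) of the next lemma is a Gaussian smoothing bound in the spirit of Sankar,
Spielman and Teng (2006). Part (ii) is the familiar reason why nominal standard
errors of feasible generalized least squares are too small; see Freedman and
Peters (1984).

\begin{lemm}\label{cov}
Let $\gamma<1$. {\rm(i)} For some $c>0$ and all large $n$, $S\succeq cI/\log n$
with probability at least $1-\exp(-cn)$. {\rm(ii)}
$\Omega_*(S)\preceq\Omega_0(S)$ and $E\Omega_*(S)\preceq(1+o(1))\Omega_*(V)$.
Hence $B(S^{-1})\lesssim\nu$ and $B(S^{-1})^{-1}\lesssim1/\nu$.
\end{lemm}

\pf{Proof}
For a unit vector $x$, $1/\{x^T(W^TW)^{-1}x\}$ is the squared distance from $Wx$
to the space $W(x^\perp)$. Condition on the original errors and on the noise
added in the directions $x^\perp$. Then $\log n$ times this squared distance is
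noncentral $\chi^2_{n-m}$. It is below $2cn$ with probability at most
$\{6cn/(n-m)\}^{(n-m)/2}$. The norm of $(W^TW)^{-1}$ is at most twice the maximum
of its quadratic form over a $1/4$-net of at most $9^m$ points. A union bound
with small $c$ proves (i).

For positive definite $A$, put $G=AD_1B(A)^{-1}-S^{-1}D_1B(S^{-1})^{-1}$. Then
$$
B(A)^{-1}B(ASA)B(A)^{-1}-\Omega_*(S)=E_X(G^TSG)\succeq0 .
$$
Take $A=I$ for the first claim of (ii). For the second, take $A=V^{-1}$ and use
(\ref{ES}).
\done

The weighted residuals in (\ref{step}) are obtained by applying the map
$\Psi(A)=nA(A^TA)^{-1}$ to the residual matrix. Its average slope has the same
form for every $W$.

\begin{lemm}\label{slope}
Let $\gamma<1$, and let $F=F(f)$ and $H=F(f_1)$ for fixed functions bounded by
one. Then
$$
\langle F,\Psi'(W)[PH]\rangle-(n-m)E_X(F_1^TS^{-1}H_1)\lesssim\nu\sqrt n .
$$
The bound holds in conditional mean square on the event of Lemma \ref{cov}(i).
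\end{lemm}

\pf{Proof}
Let $Q=WS^{-1/2}/\sqrt n$ have rows $q_i^T$, so that $\sum_iq_iq_i^T=I$. Then
$J=P-QQ^T$ is a projection of rank $n-m-1$. Put $x_i=S^{-1/2}F_i$ and
$y_i=S^{-1/2}H_i$. Given $W$, the pairs $(x_i,y_i)$ are i.i.d.\ and centred, with
squared norms $O(\nu\log n)$. Differentiation gives
$\Psi'(W)[PH]=JHS^{-1}-n^{-1}WS^{-1}H^TWS^{-1}$. Therefore
$$
\langle F,\Psi'(W)[PH]\rangle
=\sum_{i,k}J_{ik}\,x_i^Ty_k-\sum_{i,k}(x_i^Tq_k)(y_k^Tq_i).
$$
In either sum, the term $(i,k)$ with $i\ne k$ is centred, and it is uncorrelated
with every other term except $(k,i)$. The first sum thus has mean
$(n-m-1)E_X(x_1^Ty_1)$ and variance $\lesssim\nu^2\|J\|_F^2\le n\nu^2$.

Let $\Gamma_x$ and $\Gamma_y$ be the conditional covariances of $x_1$ and $y_1$.
The off-diagonal part of the second sum has second moment at most
$$
2\sum_{i,k}(q_k^T\Gamma_xq_k)(q_i^T\Gamma_yq_i)
=2\tr\Gamma_x\tr\Gamma_y\lesssim\nu^2 .
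$$
Its diagonal part has mean $E_X(x_1^Ty_1)\lesssim\nu$, and variance
$\lesssim n\nu^2$ because $\|q_i\|\le1$.
\done

\pf{Proof of Theorem \ref{t1}}
Up to a constant, the true regression function is within $n^{-3}$ of some
$\mu_\eta$ with the true $\theta$ and with $\eta-\eta_0\lesssim n^{-1/4}$. This
discrepancy contributes $O(n^{-2})$ in Frobenius norm to the residual matrix, and
is absorbed in the remainders below.

{\it Step 1: the working estimator.} This step is valid for every $\gamma$. For
$F$ and $H$ as in Lemma \ref{slope}, and a symmetric matrix $A\lesssim1$ that
depends only on $W$, second moments give
\begin{equation}\label{gram}
\langle F,W\rangle\lesssim\sqrt N,\qquad
n^{-1}\langle PF,PHA\rangle-E_X(F_1^TAH_1)\lesssim\nu n^{-1/2}.
\end{equation}
By (C3), with probability tending to one,
$\|PF(f)\|_F^2\ge N\|f\|_\circ^2/(2C_0)$ on ${\cal F}$. The minimizer
$\tilde\eta$ then exists. Comparing the criterion at $\tilde\eta$ and at $\eta$
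gives $\|\mu_{\tilde\eta}-\mu_\eta\|_\circ\lesssim N^{-1/2}$. By Lemma
\ref{poly}(iv), $\tilde\eta-\eta_0\lesssim n^{-1/4}$. Parts (ii) and (iii) and
Taylor's formula then give $u:=\tilde\eta-\eta\lesssim N^{-1/2}$. So the residual
matrix is $W+\Delta$, where
\begin{equation}\label{Delta}
\|\Delta\|_F\lesssim1,\qquad\|\Delta+PF(u^T\dot\mu)\|_F\lesssim n^{-1/4}.
\end{equation}
Moreover, the derivatives of $\mu_\eta$ at $\tilde\eta$ differ from $\dot\mu$ by
elements of ${\cal F}$ that are $\lesssim n^{-1/4}$. The normal equations and
(\ref{gram}) now yield
\begin{equation}\label{u0}
u-u_0\lesssim N^{-1/2}n^{-1/4},\qquad u_0=B(I)^{-1}\frac1n\sum_iD_i^Tw_i .
\end{equation}

{\it Step 2: the scoring step.} Let $A$ have smallest singular value $s>0$, and
put $A^+=(A^TA)^{-1}A^T$. Then
$$
n^{-1}\Psi'(A)[\Delta]=(I-AA^+)\Delta A^+A^{+T}-A^{+T}\Delta^TA^{+T}.
$$
Since $\Psi(A)=nA^{+T}$, the derivative of $A^+$ is bounded by $2/s^2$. That of
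the projection $AA^+$ is bounded by $2/s$. Hence $\Psi'$ and $\Psi''$ are bounded
by $2n/s^2$ and $Cn/s^3$, for the Frobenius norm. By Lemma \ref{cov}(i) and
(\ref{Delta}), $\Psi'(W)\lesssim1$ and
$$
\|\Psi(W+\Delta)-\Psi(W)-\Psi'(W)[\Delta]\|_F+\|\hat S^{-1}-S^{-1}\|
\lesssim n^{-1/2}.
$$
Also $E_X\langle F,\Psi(W)\rangle^2=nE_X(F_1^TS^{-1}F_1)\lesssim N$. The columns
of $\Psi(W+\Delta)$ sum to zero, so the centring of $\hat D_i$ does not affect
the sum in (\ref{step}). These bounds, Lemma \ref{slope}, (\ref{gram}) and
(\ref{Delta}) give
\begin{gather*}
\sum_i\hat D_i^T\hat S^{-1}r_i(\tilde\eta)
-\Big\{\sum_iD_i^TS^{-1}w_i-(n-m)B(S^{-1})u\Big\}\lesssim N^{1/2}n^{-1/4},\\
\hat B(\hat S^{-1})-B(S^{-1})\lesssim\nu n^{-1/4}.
\end{gather*}
Put $u_S=\Omega_*(S)\,n^{-1}\sum_iD_i^TS^{-1}w_i$. By Lemma \ref{cov} and
(\ref{u0}),
\begin{equation}\label{exp}
\hat\eta(\omega)-\eta-u_0-\omega\{u_S-(1-\gamma_n)u_0\}
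\lesssim N^{-1/2}n^{-1/4}.
\end{equation}
The remainder is negligible because $1/v_*(V)\lesssim\nu$.

Given $W$, both $u_0$ and $u_S$ are centred. Since $\sum_iw_iw_i^T=nS$, we have
$$
n\cov(u_0)=\Omega_0(S),\qquad n\cov(u_S)=n\cov(u_0,u_S)=\Omega_*(S).
$$
Take $\xi_1=a^Tu_S$ and $\xi_2=a^T(u_0-u_S)$.
\done

\pf{Proof of Theorem \ref{t2}}
The function $\min(x^2,M)$ is bounded and Lipschitz, so $o_P(1)$ terms may be
dropped. If $\gamma\ge1$, only $\tau>0$ needs proof. Then $\omega_n(\tau)=0$
eventually, and (\ref{u0}) and (\ref{ES}) give the bound $1/\tau$.

Let $\gamma<1$, and put
$$
\sigma_\omega^2(x,y)=(1+\omega\gamma_n)^2x+\{1-\omega(1-\gamma_n)\}^2(y-x).
$$
For $0<\tau\le1$, minimizing this quadratic in $\omega$ gives
\begin{equation}\label{min}
\min_{\omega\ge0}\sigma^2_\omega(1,1/\tau)=1/\Phi(\gamma_n,\tau),
\end{equation}
with the minimum at $\omega_n(\tau)\in[0,1/(1-\gamma_n)]$. On this interval
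$\sigma_\omega^2$ is linear in $(x,y)$ with nonnegative coefficients. By Lemma
\ref{cov}(ii) and (\ref{ES}), $n$ times the second moment of the main term in
Theorem \ref{t1} is
\begin{equation}\label{mean}
E\sigma^2_\omega(v_*(S),v_0(S))\le(1+o(1))\,\sigma^2_\omega(v_*(V),v_0(V)).
\end{equation}
For $\tau>0$, use $v_0(V)\le v_*(V)/\tau$ and (\ref{min}). For $\tau=0$, use
$\sigma^2_{\omega_n(0)}(x,y)=x/(1-\gamma_n)^2$.
\done

The next lemma shows that a nearly exact linear relation among the errors can
carry almost no information about their location.

\begin{lemm}\label{hide}
Let $\sigma,\epsilon>0$ and $k>d+n_1+1$. Let $U$ be a $k\times d$ matrix of
independent $N(0,1/(k\epsilon^2))$ entries. Given $U$, draw $n_1$ independent
pairs
\begin{equation}\label{type1}
z\sim N\big(0,(I+UU^T)^{-1}\big),\qquad y\mid z\sim N(\sigma U^Tz,\epsilon^2I_d),
\end{equation}
and stack them as the rows of $({\sf Y},Z)$. If $U$ is not observed, the Fisher
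information about $t$ in $({\sf Y}+t\Delta,Z)$, for a fixed matrix $\Delta$, is
at most
$$
\frac{\|\Delta\|_F^2}{\sigma^2}
\Big\{1+\frac{k\epsilon^2+2n_1E\|(I+U^TU)^{-1}\|}{k-d-n_1-1}\Big\}.
$$
\end{lemm}

\pf{Proof}
Put $\dot U=Z^T(ZZ^T)^{-1}\Delta/\sigma$. The information can only increase if we
observe $({\sf Y}+t\Delta,Z,U+t\dot U)$. Given $Z$, this is a translation family
with a smooth density and Gaussian tails. So its information is the mean of minus
the second derivative of the joint log density in the direction
$(\Delta,0,\dot U)$. With $G=I+U^TU$, that log density is, up to a constant,
$$
-\frac{k\epsilon^2}2\|U\|_F^2+\frac{n_1}2\log\det G-\frac12\|Z\|_F^2
-\frac12\|ZU\|_F^2-\frac1{2\epsilon^2}\|{\sf Y}-\sigma ZU\|_F^2 .
$$
The last term is constant in this direction, because $\sigma Z\dot U=\Delta$.
Since $G''\succeq0$ and $\|UG^{-1/2}\|\le1$,
$$
-(\log\det G)''\le\|G^{-1/2}(U^T\dot U+\dot U^TU)G^{-1/2}\|_F^2
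\le4\|G^{-1}\|\,\|\dot U\|_F^2 .
$$
The information is therefore at most
$\|\Delta\|_F^2/\sigma^2+E\{(k\epsilon^2+2n_1\|G^{-1}\|)\|\dot U\|_F^2\}$.

Given $U$, the rows of $Z$ are standard normal on the orthogonal complement of
the range of $U$. So $ZZ^T$ dominates a standard Wishart matrix with $k-d$
degrees of freedom, whose inverse has mean $I/(k-d-n_1-1)$. Thus
$E(\|\dot U\|_F^2\mid U)\le\|\Delta\|_F^2/\{\sigma^2(k-d-n_1-1)\}$.
\done

\pf{Proof of Theorem \ref{t3}}
Here the data are the original, unperturbed observations. Fix
$\tau'\in(\tau,1)$ and $0<\rho<\min(\gamma,1-\tau')$, and put
$$
\sigma_1^2=\frac{1-\tau'}\rho,\qquad\sigma_2^2=\frac{\tau'}{1-\rho},\qquad
{\cal I}=\frac\rho{\sigma_1^2}+\frac{1-\rho}{\sigma_2^2}.
$$
Then
\begin{equation}\label{value}
\tau'{\cal I}=\tau'+(1-\rho-\tau')^2/(1-\tau').
\end{equation}
Fix a small $\epsilon>0$, and then a small $\delta>0$. In Steps 1--3 we assume
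that, for large $n$, some projection $\Pi$ of rank $d\le\delta m$ satisfies
\begin{equation}\label{low}
B(I-\Pi)\preceq\delta B(I).
\end{equation}
This follows from (C4). We write $\zeta$ for any term whose norm is, for large
$n$, at most $C\epsilon^2+C_\epsilon\sqrt\delta$. Here $C$ depends only on
$(\gamma,\tau',\rho)$, and $C_\epsilon$ also on $\epsilon$.

{\it Step 1: the error laws.} Write the centred error as $(y,z)$, in orthonormal
coordinates for the range and the kernel of $\Pi$. Let $k=m-d$, and draw $U$ once,
as in Lemma \ref{hide}. With probability $\rho$ a subject is of type 1 and
follows (\ref{type1}) with $\sigma=\sigma_1$. Otherwise it is of type 2, and
$y\sim N(0,\sigma_2^2I)$ and $z\sim N(0,\epsilon^4I)$ are independent. Given $U$,
the errors are i.i.d.\ from a mixture of two normal laws.

With probability tending to one, the singular values of $U$ lie in
$[1/(2\epsilon),2/\epsilon]$. Call such a $U$ good. For good $U$, the eigenvalues
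of $V$ lie in $[1/C_\epsilon,C_\epsilon]$, and
$$
\cov(y)=\rho\{\sigma_1^2U^TU(I+U^TU)^{-1}+\epsilon^2I\}+\tau'I=I+\zeta .
$$
Let $V_{y\cdot z}$ be the covariance of $y$ after linear regression on $z$. Its
inverse is the $y$-block of $V^{-1}$. The subjects of type 2 show that
$V_{y\cdot z}\succeq\tau'I$. On the other hand,
$$
V_{y\cdot z}\preceq\cov(y-\sigma_1U^Tz)
=\rho\epsilon^2I+\tau'I+(1-\rho)\sigma_1^2\epsilon^4U^TU=\tau'I+\zeta .
$$
By (\ref{low}) and the Cauchy--Schwarz inequality,
$$
|h^T\{B(A)-B(\Pi A\Pi)\}h|\le3\|A\|\sqrt\delta\,h^TB(I)h .
$$
Apply this with $A=V$ and $A=V^{-1}$, and put $v=a^TB(I)^{-1}a$. We obtain
\begin{equation}\label{vv}
v_0(V)=(1+\zeta)v,\qquad v_*(V)=(\tau'+\zeta)v .
\end{equation}
So for good $U$ the law belongs to ${\cal E}_n(L,\tau)$, provided $\epsilon$ and
$\delta$ are small and $L$ is large.

{\it Step 2: the information.} Put $h=B(I)^{-1}a/\sqrt{nv}$. Then
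$nh^TB(I)h=1$ and $h\lesssim N^{-1/2}$. For $|t|\le t_0$, move $\theta_0$ by $t$
times the $\theta$-part of $h$, and add to $g$ the polynomial with the remaining
coefficients of $th$. This path lies in ${\cal B}_n$ for large $n$, and along it
$a^T\theta=a^T\theta_0+t\sqrt{v/n}$. Let $f_t$ be its regression function, and
give the errors the mean $-E(f_t-f_0)(X_1)$. If the covariates have the same
marginal law at every visit, this shift is a constant that can be placed in the
link instead, and no visit effects are needed.

The data matrix then moves with velocity $\Delta_t=F(\partial f_t/\partial t)$.
By Lemma \ref{poly}(ii), $\|\Delta_t-F(h^T\dot\mu)\|_F\to0$ uniformly. Hence
$E\|\Delta_t\|_F^2\to1$ and $E\|\Delta_t(I-\Pi)\|_F^2\le\delta+o(1)$.

Reveal the types to the statistician, but not $U$, and condition on them. With
probability tending to one, the number $n_1$ of subjects of type 1 satisfies
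$|n_1-\rho n|\le n^{2/3}$. Then $k-d-n_1-1\ge(\gamma-\rho)n/2$ for small $\delta$
and large $n$. Also $E\|(I+U^TU)^{-1}\|\le4\epsilon^2+o(1)$.

The rows of $\Delta_t$ are i.i.d.\ and independent of the types and the errors.
By Lemma \ref{hide}, the $y$-part of the velocity in type 1 therefore has
information at most $\rho/\sigma_1^2+\zeta$, on average over the covariates. The
subjects of type 2 are independent of those of type 1, and their $y$-part adds at
most $(1-\rho)/\sigma_2^2+\zeta$. The $z$-part has information at most
$C_\epsilon\delta$, as one sees by revealing $U$ and using
$E\|U\|^2\le C/\epsilon^2$. The score is linear in the velocity. By the triangle
inequality in $L^2$, the information about $t$ is at most ${\cal I}+\zeta$,
uniformly for $|t|\le t_0$.

{\it Step 3: the risk.} The van Trees inequality (Gill and Levit, 1995) bounds
the Bayes quadratic risk from below by the reciprocal of the sum of the mean
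Fisher information and the information of the prior. With the prior density
$t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$, it gives
$$
E(\hat t-t)^2\ge({\cal I}+\zeta+\pi^2/t_0^2)^{-1}
$$
for every estimator $\hat t$. Given $T$, let $\hat t$ be the point of
$[-t_0,t_0]$ nearest to $\sqrt{n/v}\,(T-a^T\theta_0)$. Then
$$
(\hat t-t)^2\le\min\{n(T-a^T\theta)^2/v,\ 4t_0^2\}.
$$
This loss is bounded, so the exceptional types and matrices $U$ contribute $o(1)$.
By (\ref{vv}), for large $L$ and $M$ and all large $n$,
$$
\inf_TR_{M,L,\tau}(T)\ge\{(\tau'+\zeta)({\cal I}+\zeta+\pi^2/t_0^2)\}^{-1}.
$$
Let in turn $n\to\infty$, $L,M\to\infty$, $\delta\to0$, $\epsilon\to0$ and
$t_0\to\infty$. The bound becomes $1/(\tau'{\cal I})$. Now let
$\rho\uparrow\min(\gamma,1-\tau')$ and $\tau'\downarrow\tau$. By (\ref{value}),
the theorem follows under (C4).

{\it Step 4: general designs when $\tau=0$.} Let $\Pi$ be a uniformly random
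projection of rank $d=\lfloor\delta m\rfloor$. For unit vectors $x$ and $x'$, the
variable $x^T\Pi x'$ has mean $(d/m)x^Tx'$ and variance $O(1/m)$. Hence
$B(\Pi)-(d/m)B(I)\lesssim\nu m^{-1/2}$. So for large $n$ we may fix a $\Pi$ with
$B(\Pi)\succeq\delta B(I)/2$.

Put $V_0'=\Pi+2\delta^{-2}(I-\Pi)$. This working covariance satisfies (C3). After
whitening by $V_0'$, (\ref{low}) holds, because
$\delta^2B(I-\Pi)/2\preceq\delta B(\Pi)$. Apply Steps 1--3 with $V_0'$ in place
of $V_0$. The constants in $\zeta$ do not depend on the design, and $v_*$ does not
depend on the working covariance. The laws constructed belong to the original
class ${\cal E}_n(2L/\delta^2,0)$. The same limits give the bound
$1/\Phi(\gamma,0)$.
\done

\pf{Proof of Theorem \ref{t4}}
By (C5), $E(F_1^TSF_1)^2=O(\nu^2)$ for fixed $f$ bounded by one. So the second
bound in (\ref{gram}) also holds with $A=S$. By (\ref{Delta}), $(x^T\hat Sx)^{1/2}$
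and $(x^TSx)^{1/2}$ differ by $\lesssim n^{-1/2}\|x\|$, uniformly in $x$. It
follows that $\hat B(\hat S)-B(S)\lesssim\nu n^{-1/4}$. With the proof of Theorem
\ref{t1}, this gives
\begin{equation}\label{Om}
\|\hat\Omega_*-\Omega_*(S)\|+\|\hat\Omega_0-\Omega_0(S)\|\lesssim n^{-1/4}/\nu .
\end{equation}
By Lemma \ref{cov}, the relative errors are $\lesssim n^{-1/4}$. Thus
$\hat\tau-\tau_S\lesssim n^{-1/4}$, where $\tau_S=v_*(S)/v_0(S)$. Both ratios lie
in $[0,1]$, because the identity in the proof of Lemma \ref{cov} applies to
$\hat B$ as well.

For $0<\gamma<1$, the functions $\omega_n(\cdot)$ and $\Phi(\gamma_n,\cdot)$ are
uniformly Lipschitz on $[0,1]$. So (\ref{exp}) holds for $\hat\theta^*$ with
$\omega=\omega_n(\tau_S)$, which depends only on $W$. By (\ref{min}), $n$ times
the conditional variance of the main term is
\begin{equation}\label{cv}
v_*(S)/\Phi(\gamma_n,\tau_S)\le\sigma^2_{\omega_n(\tau_n)}(v_*(S),v_0(S)).
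\end{equation}
The first claim follows from (\ref{mean}) and (\ref{min}).

For normal errors put $V'=V+I/\log n$. For fixed $x\ne0$,
$$
n\,\frac{x^TSx}{x^TV'x}\sim\chi^2_{n-1},\qquad
n\,\frac{x^TV'^{-1}x}{x^TS^{-1}x}\sim\chi^2_{n-m}.
$$
Polarization and averaging over $D_1$ show that $B(S)-B(V')$ and
$B(S^{-1})-B(V'^{-1})/(1-\gamma_n)$ are $\lesssim\nu n^{-1/2}$. Hence
$v_0(S)/v_0(V)\to1$ and $v_*(S)/v_*(V)\to1-\gamma$ in probability. The left side
of (\ref{cv}) is then $v_*(V)\{1/\Phi_N(\gamma,\tau_n)+o_P(1)\}$. Conditioning on
$W$ and using the truncation at $M$ proves the second claim.
\done

\pf{Proof of Theorem \ref{t5}}
We check Lyapunov's condition given $W$. In this proof $e_i$ denotes the
perturbed error minus its expectation. Let $\bar e_{-i}$ be the mean of the other
errors, and $nS_{-i}$ their centred sum of squares. Then
$w_i=(1-1/n)(e_i-\bar e_{-i})$, and $S-S_{-i}$ is a positive multiple of
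$w_iw_i^T$. By the Sherman--Morrison formula,
$$
|F_i^TS^{-1}w_i|\le|F_i^TS_{-i}^{-1}e_i|+\|S_{-i}^{-1}F_i\|\,\|\bar e_{-i}\| .
$$
With probability tending to one, Lemma \ref{cov}(i) holds for all the $S_{-i}$ at
once. The vector $e_i$ is independent of $(F_i,S_{-i})$, and (C5) gives
$E\|\bar e_{-i}\|^4=O(m^2/n^2)=O(1)$. Using (C5) again,
$$
\sum_iE_X\{(F_i^TS^{-1}w_i)^4+(F_i^Tw_i)^4\}\lesssim n\nu^2 .
$$
Given $W$, each of $\sqrt n\,u_0$ and $\sqrt n\,u_S$ is therefore a sum of
independent centred terms whose fourth moments total $\lesssim1/(n\nu^2)$. For
bounded $\omega\ge0$ depending only on $W$, $n$ times the conditional covariance
of the main term in (\ref{exp}) is at least $\Omega_*(S)$, whose inverse is
$\lesssim\nu$. So the Lyapunov ratio is $\lesssim1/n$, uniformly over linear
combinations, and the remainder in (\ref{exp}) is negligible after
standardization.

The first claim follows from (\ref{Om}) and (\ref{cv}). For $\omega=\omega_n(0)$
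the main term is $u_S/(1-\gamma_n)$, and the second claim follows from (\ref{Om})
and the Cram\'er--Wold device.
\done

\begin{center}REFERENCES\end{center}
\begin{description}\small
\item Bai, J., Choi, S. H. and Liao, Y. (2020). Feasible generalized least
squares for panel data with cross-sectional and serial correlations.
arXiv:1910.09004.
\item Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear
regression models with many covariates and heteroscedasticity. {\it J. Amer.
Statist. Assoc.} {\bf113} 1350--1361.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with
conditional moment restrictions. {\it J. Econometrics} {\bf34} 305--334.
\item Chen, J., Li, D., Liang, H. and Wang, S. (2015). Semiparametric GEE
analysis in partially linear single-index models for longitudinal data. {\it Ann.
Statist.} {\bf43} 1682--1715.
\item Cheng, G., Zhou, L. and Huang, J. Z. (2014). Efficient semiparametric
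estimation in generalized partially linear additive models for
longitudinal/clustered data. {\it Bernoulli} {\bf20} 141--163.
\item Cheng, M.-Y., Honda, T. and Li, J. (2016). Efficient estimation in
semivarying coefficient models for longitudinal/clustered data. {\it Ann.
Statist.} {\bf44} 1988--2017.
\item Chung, H. and Lumley, T. (2006). Large cluster asymptotics for GEE: working
correlation models. UW Biostatistics Working Paper 301.
\item Freedman, D. A. and Peters, S. C. (1984). Bootstrapping a regression
equation: some empirical results. {\it J. Amer. Statist. Assoc.} {\bf79} 97--106.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf1} 59--79.
\item Khatri, C. G. (1966). A note on a MANOVA model applied to problems in
growth curve. {\it Ann. Inst. Statist. Math.} {\bf18} 75--86.
\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized
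experiments with a diverging number of covariates. {\it Biometrika} {\bf108}
815--828.
\item Liang, K. Y. and Zeger, S. L. (1986). Longitudinal data analysis using
generalized linear models. {\it Biometrika} {\bf73} 13--22.
\item Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in
completely randomized experiments with moderately high-dimensional covariates.
arXiv:2309.02073.
\item Pang, Z. and Xue, L. (2010). Estimation for single-index mixed models with
longitudinal data. arXiv:1004.0482.
\item Rao, C. R. (1967). Least squares theory using an estimated dispersion
matrix and its application to measurement of signals. {\it Proc. Fifth Berkeley
Symp. Math. Statist. Probab.} {\bf1} 355--372.
\item Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of
the condition numbers and growth factors of matrices. {\it SIAM J. Matrix Anal.
Appl.} {\bf28} 446--476.
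\item Wiens, D. P. (2024). To ignore dependencies is perhaps not a sin.
arXiv:2402.04530.
\item Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions.
{\it J. Approx. Theory} {\bf11} 216--220.
\item Windmeijer, F. (2005). A finite sample correction for the variance of
linear efficient two-step GMM estimators. {\it J. Econometrics} {\bf126} 25--51.
\item Xie, M. and Yang, Y. (2003). Asymptotics for generalized estimating
equations with large cluster sizes. {\it Ann. Statist.} {\bf31} 310--347.
\end{description}

\end{document}
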